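# On the DNNF Size of Two-Variable Sentences in Scott Normal Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compiling a first-order sentence means finding a tractable circuit for its grounding over $n$ elements. Meng et al. exhibited a sentence of the two-variable fragment $\mathbf{FO}^2$ whose groundings need DNNF size $2^{\Omega(n)}$. We determine all sentences in Scott normal form for which this happens. For every fixed sentence in that form, over unary and binary predicates and with equality allowed, the minimum DNNF size is either $n^{O(1)}$ or $2^{\Theta(n)}$. Four explicit conditions on types separate the two cases, and recognizing the polynomial case is coNEXPTIME-complete. The lower bound uses rectangles with many parts on an expander. The upper bound is a randomized polynomial-time construction of nondeterministic read-once branching programs. We also show that naming a quantifier-free subformula by a fresh predicate, a usual preprocessing step, can raise the DNNF size from polynomial to exponential.

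## 1 Introduction

Knowledge compilation replaces a logical theory by a circuit on which later queries are cheap. Among the standard target languages, decomposable negation normal form (DNNF) is one of the most succinct. It supports satisfiability, conditioning and model enumeration, and its lower bounds also apply to d-DNNFs and OBDDs [8, 9].

We consider theories obtained by grounding a fixed $\mathbf{FO}^2$ sentence over $n$ elements. Meng, Pu, Niu, Wang, Wang and Kuželka [20] asked whether such theories have small circuits and whether these can be found efficiently. They work with sentences in Scott normal form (SNF), and their main theorem says that
$$\Gamma_P=\forall x\exists y\,P(x,y)\ \wedge\ \forall x\exists y\,P(y,x)$$
requires DNNF size $2^{\Omega(n)}$. This settles the worst case. It does not tell us whether a given sentence is hard, or whether growth rates such as $n^{\log n}$ and $2^{\sqrt n}$ occur.

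The boundary is sensitive to small changes. Negating $P(y,x)$ in $\Gamma_P$ makes the DNNF size polynomial. The sentence $\forall x\exists y\,(E(x,y)\wedge R(y))$ needs exponential size, but replacing $\wedge$ by exclusive or makes it polynomial.

We classify all SNF sentences over unary and binary predicates. Equality is allowed, and so are additional prenex conjuncts beginning with $\exists x$. We define a decidable property called *tameness*, and call the remaining sentences *wild*. Our negative result extends the lower bound of [20] from $\Gamma_P$ to every wild sentence. Our positive result shows that it extends no further within this class: every tame sentence has polynomial-size DNNFs, which a randomized algorithm builds in polynomial time. These circuits need not be deterministic.

Sections 2 and 3 give related work and background. Section 4 defines tameness and states the classification. Sections 5 and 6 prove the lower and upper bounds. The appendices contain an ordering lemma and the complexity of the criterion.

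## 2 Related Work

The closest work is [20]. Its lower bound reduces from the permutation function, using the fact that the minimum-weight models of $\Gamma_P$ are the permutation matrices. Our proof does not use this reduction. The general $2^{O(n)}$ upper bound below is implicit in the compiler of [20]. Our treatment of types and exceptional elements adapts the model constructions of Grädel, Kolaitis and Vardi [13].

In database theory, queries have been classified by the size of their lineages as OBDDs [15] and as structured d-DNNFs [7]. Mengel and Vinall-Smeeth [21] recently obtained a d-DNNF dichotomy for self-join-free conjunctive queries. All these lineages are polynomial-size DNFs, so they have small DNNFs. For monotone CNFs of bounded arity and degree, DNNF size is governed by treewidth [2]. Groundings of SNF sentences need not be monotone and have unbounded arity and degree.

Several of our tools are established ones. Rectangle covers and expanders were applied to DNNFs by Bova, Capelli, Mengel and Slivovsky [5, 6]. Rectangles with many parts appear in branching program lower bounds [4], and [21] cuts proof trees at two gates to balance a marked set of variables. Our upper bound uses polynomial fingerprints [18], which were applied to read-once programs in [1]. It also uses ideas from two-level hashing [10], color-coding [3], divide-and-color [16] and universal sets [22].

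## 3 Preliminaries

### 3.1 First-Order Logic

We use standard terminology [19]. Vocabularies consist of unary and binary predicates. Equality is allowed, but constants and function symbols are not. A structure on $[n]$ is identified with an assignment to its ground atoms. The *grounding* $\Gamma_n$ is the Boolean function whose satisfying assignments are the models of $\Gamma$ on $[n]$. Asymptotic constants may depend on $\Gamma$, and logarithms have base 2.

### 3.2 Knowledge Compilation

A *DNNF* is a circuit of $\wedge$- and $\vee$-gates over literals and constants in which the children of every $\wedge$-gate mention disjoint sets of variables. Its size is its number of edges.

A *nondeterministic read-once branching program* is a directed acyclic graph with a source and a sink. Some edges carry literals, and no path mentions a variable twice. It accepts an assignment that satisfies all literals on some source–sink path. It yields a DNNF of linear size: a node becomes the disjunction, over its outgoing edges, of the edge label conjoined with the successor.

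### 3.3 Two-Variable Logic in Scott Normal Form

A sentence is in *extended SNF* if it has the form
$$\Gamma=\forall x\forall y\,\phi\ \wedge\bigwedge_{k\in[m]}\forall x\exists y\,\psi_k\ \wedge\bigwedge_{j\in[m']}\exists x\,\mathsf Q_jy\,\chi_j,$$
where $\mathsf Q_j\in\{\forall,\exists\}$ and $\phi,\psi_k,\chi_j$ are quantifier-free formulas in $x,y$. SNF is the case $m'=0$. From now on, $\Gamma$ is in extended SNF.

A *unary type* assigns truth values to the atoms $P(x)$ and $R(x,x)$. A *binary type* assigns truth values to
$$\mathsf{At}=\{R(x,y),R(y,x):R\text{ binary}\}.$$
We write $\operatorname{tp}(a,b)$ for the binary type of distinct elements $a,b$. A bar exchanges $x$ and $y$ in a type or set of atoms, and $|_\Lambda$ denotes restriction to $\Lambda\subseteq\mathsf{At}$. The set $\mathcal B(\tau,\tau')$ consists of the binary types that satisfy $\phi(x,y)\wedge\phi(y,x)$ for distinct $x,y$ of unary types $\tau,\tau'$.

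## 4 Tame and Wild Sentences

### 4.1 Frames and Demands

A unary type $\tau$ is *royal* if $\mathcal B(\tau,\tau)=\emptyset$. It occurs at most once in a model. Without equality, no element of a model has royal type, since one can set $R(x,y)=R(y,x)=R(x,x)$.

Given a finite model, let $K$ be the substructure on its elements of royal type together with one chosen witness $x$ for each conjunct $\exists x\,\mathsf Q_jy\,\chi_j$. Its size is bounded in terms of $\Gamma$. The other elements are *ordinary*. The *profile* $s_a$ of an ordinary element $a$ consists of its unary type and its binary types with the elements of $K$. The ground atoms that specify it are the *profile atoms* of $a$.

Let $S$ be the set of profiles that occur. If $S\ne\emptyset$, we call $(K,S)$ a *frame* of $\Gamma$. There are finitely many frames up to isomorphism. For equality-free SNF sentences, a frame is just the set of unary types of a model.

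Fix a frame. For $s,t\in S$, define $\mathcal B(s,t)$ through the unary types of $s$ and $t$. This set is nonempty: distinct profiles occur together in a model, and no profile has royal type. We can therefore *clone* an ordinary element $a$ of a model. The clone copies the unary type of $a$ and its binary types with all other elements, and is joined to $a$ by a member of $\mathcal B(s_a,s_a)$. The result is a model with the same frame.

An index $k\in[m]$ is *open* for $s$ if an element of profile $s$ has no $\psi_k$-witness among itself and $K$. For such $k$, put
$$W_{s,k}=\{(t,\pi):t\in S,\ \pi\in\mathcal B(s,t),\ \psi_k\text{ holds for distinct }x,y\text{ described by }s,t,\pi\}.$$
This set is nonempty because the frame comes from a model. A *demand* is a pair $d=(s_d,W_d)$, where $s_d\in S$ and $W_d$ is inclusion-minimal among the sets $W_{s_d,k}$. For $a$ of profile $s_d$, a *$d$-witness* of $a$ is an ordinary $b\ne a$ with $(s_b,\operatorname{tp}(a,b))\in W_d$.

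**Lemma 1.** *Let $(K,S)$ be a frame. A structure extending $K$, whose other elements realize exactly the profiles in $S$, is a model of $\Gamma$ if and only if:*

- *(M1) $\operatorname{tp}(a,b)\in\mathcal B(s_a,s_b)$ for all distinct ordinary $a,b$;*
- *(M2) for every demand $d$, every element of profile $s_d$ has a $d$-witness.*

*Proof.* The first condition expresses $\phi$ on distinct ordinary elements. The second expresses their open requirements, since meeting the minimal witness sets meets them all. The other instances of the first two groups of conjuncts depend only on $(K,S)$. So does the truth of $\mathsf Q_jy\,\chi_j$ at its chosen witness. All these hold in the model that gave the frame. ∎

Let
$$N_d(t)=\{\pi\in\mathcal B(s_d,t):(t,\pi)\notin W_d\}$$
be the set of allowed types that do not witness $d$. Demands $d,d'$ are *compatible* if some $\pi\in N_d(s_{d'})$ has $\bar\pi\in N_{d'}(s_d)$. That is, one pair can fail to witness $d$ at one end and $d'$ at the other. A demand $d$ is *critical* if it is compatible with itself and $N_d(t)\ne\emptyset$ for all $t\in S$.

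### 4.2 Blocks

A set $\Lambda\subseteq\mathsf{At}$ is a *factor* if, for all $s,t\in S$ and $\pi,\pi'\in\mathcal B(s,t)$, the type equal to $\pi'$ on $\Lambda$ and to $\pi$ elsewhere lies in $\mathcal B(s,t)$. Factors are closed under complement and under the bar. Applying the definition twice shows closure under intersection. Hence the minimal nonempty factors, called *blocks*, partition $\mathsf{At}$, and each $\mathcal B(s,t)$ is the product of its restrictions to the blocks.

We single out the blocks that are tied to the first element of a pair.

- $\Lambda_0$ is the union of the blocks $\kappa$ such that $\mathcal B(s,t)|_\kappa\ne\mathcal B(s',t)|_\kappa$ for some $s,s',t\in S$.
- For a demand $d$, $\Lambda_d$ is the union of the blocks $\kappa$ such that, for some $t$, a member of $N_d(t)$ and a member of $\mathcal B(s_d,t)\setminus N_d(t)$ differ only inside $\kappa$.

Since $\mathcal B(t,s)=\overline{\mathcal B(s,t)}$, every factor $\Lambda$ satisfies
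$$\Lambda\cap\bar\Lambda_0=\emptyset\quad\Longrightarrow\quad\mathcal B(s,t)|_\Lambda\text{ does not depend on }t.\tag{1}$$
Put $F_d(t)=N_d(t)|_{\Lambda_d}$. Changing the blocks outside $\Lambda_d$ one at a time shows that, for $\pi\in\mathcal B(s_d,t)$,
$$\pi\in N_d(t)\quad\Longleftrightarrow\quad\pi|_{\Lambda_d}\in F_d(t).\tag{2}$$

### 4.3 The Classification

**Definition 2.** The sentence $\Gamma$ is *tame* if every frame satisfies the following conditions, and *wild* otherwise.

- (T1) $\Lambda_0\cap\bar\Lambda_0=\emptyset$.
- (T2) $\Lambda_d\cap\bar\Lambda_0=\emptyset$ for every critical demand $d$.
- (T3) $\Lambda_d\cap\bar\Lambda_{d'}=\emptyset$ for all compatible critical demands $d,d'$, including $d=d'$.
- (T4) For every critical demand $d$, any two of the sets $F_d(t)$, $t\in S$, are equal or disjoint.

The first three conditions prevent a block from being needed at both ends of a pair. The fourth makes the failure of a demand an equality between two strings.

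**Theorem 3.** *Let $\Gamma$ be in extended SNF over unary and binary predicates, possibly with equality.*

1. *If $\Gamma$ is wild, the minimum DNNF, d-DNNF and OBDD sizes of $\Gamma_n$ are all $2^{\Theta(n)}$.*
2. *If $\Gamma$ is tame, $\Gamma_n$ has a DNNF of size $n^{O(1)}$.*
3. *Deciding whether a given such sentence is tame is coNEXPTIME-complete.*

The upper bound in part 1 is immediate. An OBDD reads and stores all unary types. It then reads the pairs one by one, keeping one bit per element and conjunct for the value of the inner quantifier so far. The other claims are proved in Theorem 6, Theorem 9 and Appendix B.

**Example 4.** For $\Gamma_P$, take the frame with the single profile $\neg P(x,x)$. Its two demands have $\Lambda_d=\{P(x,y)\}$ and $\Lambda_{d'}=\{P(y,x)\}$. The all-false type shows that they are critical and compatible. So (T3) fails, and we recover the lower bound of [20].

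Now consider $\forall x\exists y\,P(x,y)\wedge\forall x\exists y\,\neg P(y,x)$. In every frame, $\Lambda_0=\emptyset$. The only possible demands are $d$ at profile $\neg P(x,x)$ and $d'$ at profile $P(x,x)$. Their sets $\Lambda_d,\Lambda_{d'}$ are as before, and the sets in (T4) are singletons. Each value of $P(a,b)$ witnesses either $d$ at $a$ or $d'$ at $b$. Thus $d,d'$ are incompatible and the sentence is tame.

**Example 5.** For $\forall x\exists y\,(E(x,y)\oplus R(y))$, we have $\Lambda_0=\emptyset$, every $\Lambda_d$ is $\{E(x,y)\}$, and every $F_d(t)$ is a singleton. The sentence is tame. With $\wedge$ in place of $\oplus$, both $\{0\}$ and $\{0,1\}$ occur as sets $F_d(t)$, so (T4) fails.

The preprocessing in [20] turns the tame sentence into
$$\forall x\forall y\,\bigl(\beta(x,y)\leftrightarrow(E(x,y)\oplus R(y))\bigr)\ \wedge\ \forall x\exists y\,\beta(x,y).$$
Take the frame containing all four unary types that satisfy the equivalence at $x=y$. Then $\kappa=\{\beta(x,y),E(x,y)\}$ is a block whose allowed values depend on $R(y)$, so $\kappa\subseteq\bar\Lambda_0$. A profile with $\neg\beta(x,x)$ has a critical demand with $\Lambda_d=\kappa$, and (T2) fails. This preprocessing therefore raises the DNNF size from polynomial to exponential.

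## 5 Hardness of Compiling Wild Sentences

**Theorem 6.** *If $\Gamma$ is wild, there is $\varepsilon>0$ such that, for all sufficiently large $n$, every DNNF for $\Gamma_n$ has size at least $2^{\varepsilon n}$.*

We construct a distribution on models under which every suitably balanced rectangle of models has exponentially small probability. Two tools are needed.

A *rectangle* for a partition of the variables is a product of sets of assignments to the parts. For assignments $I,J$ and a part $p$, let $I[p\leftarrow J]$ agree with $J$ on $p$ and with $I$ elsewhere. A rectangle that contains $I$ and $J$ also contains this *hybrid*.

**Lemma 7.** *Let $C$ be a DNNF over variables $V$, let $q\ge1$ be an integer, and let $Z\subseteq V$ be a set of at least $q$ marked variables. The satisfying assignments of $C$ form a union of $(|C|+|V|+1)^{O(q)}$ rectangles. Each has its own partition into at most $q+1$ parts, with at most $2|Z|/q$ marked variables per part.*

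*Proof.* Assume that $C$ is satisfiable. At polynomial cost, we may assume that it has no constants, has binary $\wedge$-gates, mentions all of $V$, and is smooth, meaning that the children of each $\vee$-gate mention the same variables [8]. A proof tree starts at the output and takes both children of each $\wedge$-gate and one child of each $\vee$-gate. Its leaves specify a complete satisfying assignment, and every satisfying assignment arises this way.

In a proof tree, repeatedly detach a lowest remaining subtree with at least $|Z|/q$ marked leaves. There are at most $q$ cuts. Every piece, including the remainder, has at most $2|Z|/q$ marked leaves.

Group the proof trees by the set of gates at which they were cut. Two gates of a proof tree are in the ancestor relation exactly when their variable sets intersect, and acyclicity fixes the direction. So all trees in a group have the same nesting of pieces and the same partition of $V$. Corresponding pieces can be exchanged independently, and the result is again a proof tree. Hence the product of the group's projections to the parts contains only satisfying assignments. These products form the required cover. ∎

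The second tool follows from Friedman's theorem [11] and the expander mixing lemma [14], by taking a bipartite double cover.

**Lemma 8** ([11, 14]). *For every $\lambda>0$ there is $D\ge2$ with the following property. For all large $M$, some simple $D$-regular bipartite graph with sides $X,Y$ of size $M$ has at most*
$$D\left(|X'||Y'|/M+\lambda\sqrt{|X'||Y'|}\right)$$
*edges between any $X'\subseteq X$ and $Y'\subseteq Y$.*

*Proof of Theorem 6.* Fix a frame $(K,S)$ that violates Definition 2. Let $u\ge1$ bound the number of profile atoms of an element, and set $q=128u^2$ and $\lambda=1/(8u)$.

By cloning, take a model $\mathcal A_0$ of constant size with this frame and at least $m+1$ elements of each profile, such that $n-|\mathcal A_0|$ is even. Add the vertices of a graph $G$ from Lemma 8 with $2M=n-|\mathcal A_0|$.

The first condition that fails determines a block $\kappa$ and, for each side of $G$, possibly a *target* demand.

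| First failure | Choice of $\kappa$ | Target of $X$ | Target of $Y$ |
|---|---|---|---|
| (T1) | $\kappa\subseteq\Lambda_0\cap\bar\Lambda_0$ | none | none |
| (T2) | $\kappa\subseteq\Lambda_d\cap\bar\Lambda_0$ | $d$ | none |
| (T3) | $\kappa\subseteq\Lambda_d\cap\bar\Lambda_{d'}$ | $d$ | $d'$ |
| (T4) | $\kappa\subseteq\Lambda_d$ | $d$ | none |

In case (T4), also fix profiles $t_0,t_1$ and assignments
$$\alpha\in F_d(t_0)\cap F_d(t_1),\qquad\alpha'\in F_d(t_0)\setminus F_d(t_1).$$
In particular, $\Lambda_d\ne\emptyset$. Since (T2) holds in this case, (1) shows that both assignments extend to members of $\mathcal B(s_d,t)$ for every $t$.

**Step 1: a distribution on models.** Give each vertex of $G$ an independent uniform profile from $S$. Then give each edge $(a,b)\in X\times Y$ an independent uniform type from $\mathcal B(s_a,s_b)$. A vertex is *targeted* if its side has a target and it has the profile of that target. The remaining pairs are filled in deterministically.

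For nonadjacent vertices $v,w$, fix an allowed type that depends only on $v,w,s_v,s_w$ and does not witness the target at any targeted end. It exists by criticality if one end is targeted, and by compatibility if both are. In case (T4), when $v\in X$ is targeted and $w\in Y$ has profile $t_0$ or $t_1$, choose it with $\operatorname{tp}(v,w)|_{\Lambda_d}=\alpha$.

For the types between a vertex and the ordinary elements of $\mathcal A_0$, fix the following patterns in advance for each side and profile.

- The *full* pattern supplies a witness for every demand of the profile, using a separate element for each.
- The *lean* pattern, for a targeted vertex with target $e$, supplies a witness for every other demand of the profile and no $e$-witness.

The lean pattern exists for the following reason. By minimality, every other demand $e'$ of the profile has $W_{e'}\setminus W_e\ne\emptyset$. The elements not used as witnesses can receive types from the nonempty sets $N_e(t)$.

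A targeted vertex uses the lean pattern if a neighbor in $G$ witnesses its target. All other vertices use the full pattern. By Lemma 1, every sample is a model.

**Step 2: every balanced partition has many defects.** On each edge $(a,b)\in X\times Y$, mark one ground atom belonging to $\kappa$. Apply Lemma 7 to a DNNF for $\Gamma_n$, and fix a rectangle $\mathcal R$ of the cover. A part *owns* $\Lambda$ on $(v,w)$ if it contains all the corresponding ground atoms. A vertex $v$ has a *defect* for a part $p$ if one of the following holds.

- (D1) For some neighbor $w$, the atoms on $(v,w)$ that lie in $p$ do not form a factor.
- (D2) The side of $v$ has a target $e$. For distinct neighbors $w_1,w_2$ and some blocks $\kappa_1,\kappa_2\subseteq\Lambda_e$, the part $p$ owns $\kappa_1$ on $(v,w_1)$ and has no atom of $\kappa_2$ on $(v,w_2)$.
- (D3) For some neighbor $w$, the part $p$ owns a block of $\Lambda_0$ on $(v,w)$ and contains no profile atom of $v$.
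- (D4) We are in case (T4) and $v\in X$. The part $p$ owns $\Lambda_d$ on every edge at $v$ and contains no profile atom of some neighbor $w$.

We give each vertex $v$ without defects a list of at most $u$ parts. Since (D1) fails, every block on an edge at $v$ has an owner. If the side of $v$ has a target $e$, then the failure of (D2) and $D\ge2$ imply that one part owns $\Lambda_e$ on $(v,w)$ for all neighbors $w$. The list consists of this part. If the side has no target, the list consists of the parts containing a profile atom of $v$.

Suppose that neither end of an edge $(a,b)$ has a defect. The part containing its marked atom owns $\kappa$ on $(a,b)$, that is, $\bar\kappa$ on $(b,a)$. This part belongs to both lists. On a side with a target, this follows from the choice of $\kappa$. On a side without one, it follows from the failure of (D3) in cases (T1) and (T2), and from the failure of (D4) at $a$ in case (T4).

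Let $z_pM$ be the number of lists containing $p$, so that $\sum_pz_p\le2u$. By Lemmas 7 and 8, the fraction of edges with no defective end is at most
$$\sum_p\min\{2/q,\ z_p^2+\lambda z_p\}\ \le\ \sum_pz_p\bigl(\sqrt{2/q}+\lambda\bigr)\ \le\ \frac12.$$
Thus at least $M/2$ vertices have a defect. By pigeonholing and a greedy choice, there is a set $T$ with
$$|T|\ge\frac{M}{8(q+1)(D^2+1)}$$
whose vertices have pairwise disjoint closed neighborhoods and defects of the same kind for the same part $p$.

**Step 3: each defect gives two conflicting views.** The *view* at $v$ consists of the profiles of $v$ and its neighbors, together with the types on the edges of $G$ at $v$. Every view with allowed types has probability at least
$$\eta=|S|^{-D-1}2^{-D|\mathsf{At}|}.$$
For each $v\in T$ we specify a first and a second view. They have the same profiles except possibly at one vertex, the *pivot*. Unspecified entries are filled in arbitrarily, subject to this rule and to the types being allowed.

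- (D1) Choose $s,t$ and $\pi,\pi'\in\mathcal B(s,t)$ showing that the atoms in $p$ do not form a factor. Both views give $v,w$ the profiles $s,t$. On $(v,w)$, the first has $\pi$ and the second has $\pi'$. There is no pivot.
- (D2) Give $v$ the profile $s_e$. For $i=1,2$, use the definition of $\Lambda_e$ to choose a profile for $w_i$, a non-witnessing type $\pi_i$, and a witnessing type $\pi_i'$ that differs from it only inside $\kappa_i$. On these two edges, the first view has $(\pi_1',\pi_2)$ and the second has $(\pi_1,\pi_2')$. Every other edge has the same non-witnessing type in both. There is no pivot.
- (D3) Let $\kappa'$ be the owned block. Choose $s,s',t$ and $\pi'\in\mathcal B(s',t)$ with $\pi'|_{\kappa'}\notin\mathcal B(s,t)|_{\kappa'}$. Give $w$ the profile $t$. The first view gives $v$ the profile $s$. The second gives it $s'$ and puts $\pi'$ on $(v,w)$. The pivot is $v$.
- (D4) Give $v$ the profile $s_d$, and give all neighbors other than $w$ the profile $t_1$. Choose a neighbor $w'\ne w$. The first view has $s_w=t_0$, and its types restrict on $\Lambda_d$ to $\alpha'$ on $(v,w')$ and to $\alpha$ elsewhere. The second has $s_w=t_1$, with $\alpha'$ on $(v,w)$ and $\alpha$ elsewhere. The pivot is $w$.

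In every case, $p$ contains no profile atom of any pivot. The *outline* of a sample lists the profiles of all vertices, except that at each pivot it does not distinguish the two profiles used in its views.

*Claim. Let $I,J$ be samples with the same outline. If, for some $v\in T$, $I$ has the first view at $v$ and $J$ has the second, then $I[p\leftarrow J]$ is not a model.*

The profiles of $I$ and $J$ differ only at pivots. So the hybrid has the profiles of $I$. It also contains $\mathcal A_0$, and Lemma 1 applies. For (D1) and (D3), the pair $(v,w)$ violates (M1).

For (D2), the hybrid has $(\pi_1,\pi_2)$ on the two chosen edges. The samples agree on all profiles, and $v$ uses the lean pattern in both. Hence every other pair of $v$ with an ordinary element has the same non-witnessing type in both. So (M2) fails at $v$.

For (D4), assume that the hybrid satisfies (M1). On the edges at $v$, its restrictions to $\Lambda_d$ come from $J$. They are $\alpha'$ toward $w$, which has profile $t_0$, and $\alpha$ toward the other neighbors. By (2), no neighbor is a $d$-witness. No element of $\mathcal A_0$ is one, since $v$ uses the lean pattern in both samples.

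It remains to consider a nonadjacent vertex $z$. If its profile is the same in $I$ and $J$, then so is the non-witnessing type of $(v,z)$. Otherwise $z\in Y$ is a pivot, with profile in $\{t_0,t_1\}$ in both samples. Both types of $(v,z)$ then restrict to $\alpha$, and so does the hybrid type. Again $z$ is not a witness. Thus (M2) fails, and the claim is proved.

**Step 4: rectangles have small probability.** Call $v\in T$ *alive* if the outline is consistent with its two views. These events are independent, since the closed neighborhoods are disjoint, and each has probability at least $\eta$. Given the outline, the views at $T$ remain independent. At an alive vertex, each of the two chosen views has conditional probability at least $\eta$.

By the claim, the samples in $\mathcal R$ with a given outline omit one of the two views at every alive vertex. If $A$ counts the alive vertices, then
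$$\Pr[\mathcal R]\le\mathbb E\bigl[(1-\eta)^A\bigr]\le(1-\eta^2)^{|T|}=2^{-\Omega(n)}.$$
The cover therefore contains $2^{\Omega(n)}$ rectangles. Since $q$ is constant and there are $O(n^2)$ variables, Lemma 7 gives the theorem. ∎

## 6 DNNF Compilation for Tame Sentences

**Theorem 9.** *If $\Gamma$ is tame, then $\Gamma_n$ has a nondeterministic read-once branching program of size $n^{O(1)}$. For fixed $\Gamma$, a randomized algorithm constructs one in time $n^{O(1)}$ with success probability $1-o(1)$.*

The program processes the elements one at a time. It checks a family of pairwise compatible critical demands by fingerprints. Tameness places no condition on the remaining demands, so their witnesses are checked explicitly. Section 6.1 shows that these witnesses are plentiful. Section 6.2 orders the elements so that only a constant number of such checks are pending at any time. Section 6.3 builds the program.

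### 6.1 Hubs

Consider a model with frame $(K,S)$ and a set $H$ of ordinary elements, called *hubs*. Let $U_d$ be the set of non-hubs of profile $s_d$ that have no $d$-witness in $H$.

**Lemma 10.** *For every $c\ge1$ there is a constant $h=h(\Gamma,c)$ such that every model with frame $(K,S)$ has a set $H$ of at most $h$ hubs and a set $\mathcal D$ of pairwise compatible critical demands with these properties:*

1. *every profile in $S$ occurs in $H$;*
2. *for each demand $d\notin\mathcal D$, every element of $U_d$ has at least $c|U_d|$ $d$-witnesses.*

*Proof.* Let $\mu_d$ be the minimum number of $d$-witnesses of an element of profile $s_d$, attained at $a_d$. Start with all the elements $a_d$ and one element of each profile as hubs. Call $d$ *settled* if $|U_d|\le\mu_d/c$. Adding hubs only shrinks $U_d$, so a settled demand stays settled. If $N_d(t)=\emptyset$ for some $t$, then $U_d$ is already empty.

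Let $d,d'$ be incompatible, possibly equal. For distinct $a,b$ of profiles $s_d,s_{d'}$, either $b$ is a $d$-witness of $a$ or $a$ is a $d'$-witness of $b$. Taking $b=a_{d'}$ gives $|U_d|\le\mu_{d'}$. Symmetrically, $|U_{d'}|\le\mu_d$. Hence
$$|U_d||U_{d'}|\le\mu_d\mu_{d'}.$$

We now use the familiar halving argument for dominating sets in tournaments. For every $(a,b)\in U_d\times U_{d'}$, either making $b$ a hub removes $a$ from $U_d$, or making $a$ a hub removes $b$ from $U_{d'}$. This is also true when $a=b$. One alternative holds for at least half the pairs. By averaging, one new hub halves the product $|U_d||U_{d'}|$, unless it is already zero. After at most $\lceil2\log c\rceil$ additions, the product is at most $\mu_d\mu_{d'}/c^2$, so $d$ or $d'$ is settled.

Do this for every incompatible pair, and let $\mathcal D$ be the set of unsettled demands. ∎

### 6.2 Processing Orders

A polynomial-size program cannot remember an arbitrary set of processed elements. The next lemma, proved in Appendix A, shows that polynomially many sets suffice. A set *separates* a pair if it contains exactly one of its elements.

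**Lemma 11.** *For every $r\ge1$ there are a constant $c\ge1$ and families $\mathcal F_n$ of $n^{O(1)}$ subsets of $[n]$ with the following property. Let $U_1,\dots,U_r\subseteq[n]$. For each $a\in U_i$, let $W_i(a)\subseteq[n]\setminus\{a\}$ have at least $c|U_i|$ elements. Then there are choices $w_i(a)\in W_i(a)$ and an ordering of $[n]$ such that every prefix belongs to $\mathcal F_n$ and separates at most $r2^r$ of the links $\{a,w_i(a)\}$.*

*For fixed $r$, such a family can be generated in randomized polynomial time with success probability $1-o(1)$.*

### 6.3 The Program

*Proof of Theorem 9.* Let $r\ge1$ bound the number of demands in any frame. Take $c$ from Lemma 11 and $h$ from Lemma 10. We may assume that $n$ is large, so that every model has a frame.

**Initial guesses.** The program guesses a frame $(K,S)$ and the positions of $K$, and checks the atoms inside $K$. Number the ordinary elements $1,\dots,n'$. The program also guesses at most $h$ hubs with profiles that cover $S$, and a set $\mathcal D$ of pairwise compatible critical demands. Put
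$$\Lambda=\Lambda_0\cup\bigcup_{d\in\mathcal D}\Lambda_d.$$
By (T1)–(T3), $\Lambda\cap\bar\Lambda=\emptyset$. By (1) and its mirror image,
$$\mathcal B(s,t)=P_s\times\bar P_t\times P_*.\tag{3}$$
Here $P_s$ is a set of assignments to $\Lambda$ that depends only on $s$, and $P_*$ is a fixed set of assignments to $\mathsf{At}\setminus(\Lambda\cup\bar\Lambda)$.

**Bundles.** Partition the unread variables into one *bundle* per ordinary element. The bundle of $a$ contains its profile atoms. A pair consisting of a hub and a non-hub goes entirely to the non-hub. For any other ordinary pair $a<b$, the atoms $\bar\Lambda$ on $(a,b)$ go to $b$ and the rest go to $a$. In particular, the bundle of a non-hub $a$ determines $\operatorname{tp}(a,b)|_\Lambda$ for every ordinary $b\ne a$.

**Fingerprints.** For $d\in\mathcal D$, number the distinct sets $F_d(t)$ starting from 1. They are nonempty, and disjoint by (T4). Let $g_d(t)$ be the number of $F_d(t)$. Let $f_d(\pi)$ be the number of the set containing $\pi|_{\Lambda_d}$, or 0 if there is none.

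Take a field $\mathbb F$ of prime order $O(n^2)$ greater than $\max\{rn^2,|S|\}$. For a non-hub $a$ of profile $s_d$, define polynomials over $\mathbb F$ by
$$\Phi_d(z)=\sum_{b=1}^{n'}g_d(s_b)z^b,\qquad
\Phi_{d,a}(z)=g_d(s_a)z^a+\sum_{b\ne a}f_d(\operatorname{tp}(a,b))z^b.$$
If (M1) holds, then (2) gives
$$a\text{ has a }d\text{-witness}\quad\Longleftrightarrow\quad\Phi_{d,a}\ne\Phi_d.\tag{4}$$
The polynomial $\Phi_{d,a}$ depends only on the bundle of $a$. The program guesses a point $\xi\in\mathbb F$ and, for each $d\in\mathcal D$, a value $y_d$ for $\Phi_d(\xi)$.

**Processing an element.** The program stores the set of processed elements, which must belong to $\mathcal F_{n'}$. It also holds at most $2r(2^r+h)$ *records*. A record $(a,b,s,t,\pi)$ asserts that $s_a=s$, $s_b=t$ and $\operatorname{tp}(a,b)=\pi$.

In one step, the program chooses an unprocessed element $a$. It may create records joining $a$ to other unprocessed elements. It then reads the bundle of $a$, first the profile and then one pair at a time, and makes four checks.

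1. The profile lies in $S$ and, if $a$ is a hub, agrees with the guess.
2. If $a$ is not a hub, its types with the hubs are allowed for their guessed profiles. On every other pair, the components read lie in $P_{s_a}$ and $P_*$ respectively.
3. The bundle agrees with all held records involving $a$.
4. For every demand $d$ of profile $s_a$, one of the following holds:
   - a held record gives $a$ a $d$-witness;
   - $a$ is not a hub, and some hub is a $d$-witness according to its guessed profile;
   - $a$ is not a hub, $d\in\mathcal D$, and $\Phi_{d,a}(\xi)\ne y_d$.

The program adds $g_d(s_a)\xi^a$ to a running sum for each $d\in\mathcal D$, and deletes the records whose ends have both been processed. It accepts when all elements are processed and every sum equals its guess $y_d$.

**Size.** A state consists of a member of $\mathcal F_{n'}$ and $O(\log n)$ further bits. The processed set only grows, so no path reads a variable twice. Given the families $\mathcal F_{n'}$, all states and transitions can be listed in polynomial time.

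**Soundness.** On an accepting path, the profiles realized are exactly those in $S$. Check 2 and (3) give (M1). Each record is true, because it concerns only the bundles of its two ends and was checked against both. The hub profiles and the values $y_d$ have also been verified. Check 4 and (4) therefore give (M2), and Lemma 1 shows that the input is a model.

**Completeness.** Given a model, guess one of its frames, and take $H,\mathcal D$ from Lemma 10. By (4), the at most $rn$ polynomials $\Phi_{d,a}-\Phi_d$ are nonzero. Together they have at most $rn^2$ roots. Choose $\xi$ outside these roots, and guess the true values $y_d$.

Apply Lemma 11 to the sets $U_d$ with $d\notin\mathcal D$ and their witness sets, padding with empty sets if necessary. Add one witness link for each demand of each hub. Every prefix of the resulting order separates at most $r(2^r+h)$ links.

Process the elements in this order, holding a true record for each link from the step of its first end through the step of its second. A link held during a step is separated by the prefix just before or just after that step. So the bound on records is respected, and all checks succeed. ∎

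## 7 Conclusion and Discussion

For sentences in extended SNF over unary and binary predicates, the exponential DNNF lower bound holds exactly when some frame violates one of (T1)–(T4). All other such sentences compile to polynomial size.

Two questions remain open. First, our positive result uses nondeterminism, so it does not give efficient exact counting. It would be useful to know which tame sentences have polynomial-size d-DNNFs. Some do not: $\exists x\exists y\,(S(x)\wedge R(x,y)\wedge T(y))$ has a polynomial-size DNF, but needs exponential d-DNNF size [21].

Second, we have not classified arbitrary $\mathbf{FO}^2$ sentences over their original vocabulary. Theorem 3 applies to their normal forms, and a small DNNF for a normal form gives one for the original sentence by forgetting the auxiliary atoms [8]. Example 5 shows that lower bounds do not transfer back. The same question can be asked for counting quantifiers, for which symmetric model counting remains tractable [17].

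## A Proof of Lemma 11

We split $[n]$ recursively. The links of $U_i$ are chosen once each cell contains only $O(\log n)$ elements of $U_i$. Later splits keep their ends together until only a constant number of links remain in a cell.

For bounded $n$, take all subsets. Otherwise set
$$L=\lceil\log n\rceil,\qquad\gamma=2^{4r+8},\qquad c=16(4r+6)\gamma.$$
An *instance* is a choice of the sets $U_i$ and $W_i(a)$. Ignore empty sets $U_i$, and sort the others so that $m_i=|U_i|$ is nondecreasing. There are polynomially many size vectors $(m_i)$. We construct a family for each and take the union.

**Levels.** Let $\ell_i$ be the least nonnegative integer with $m_i2^{-\ell_i}\le L/\gamma$. These numbers are nondecreasing and, for large $n$, at most $L$. For $0\le j\le2L$, put
$$e_j=\sum_{i:\ell_i\le j}L2^{\ell_i-j}.$$
Level $j$ is *busy* if $e_j\ge1$. We have $\sum_je_j\le2rL$. A busy level satisfies $0\le j-\ell_i\le\log(rL)$ for some $i$. Hence there are $O(\log L)$ busy levels, and level $2L$ is not busy.

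**Cells.** A family of maps $[n]\to\{0,1\}$ is *$k$-universal* if every assignment to at most $k$ points extends to a member. A random family of $2^kk(L+1)$ maps fails to be $k$-universal with probability at most
$$(2n)^k\exp(-k(L+1))\le(2/\mathrm e)^{k(L+1)}.$$
These bounds sum to $o(1)$ over $k\ge1$. Fix one such universal family for each value $k=O(L)$ needed below.

At a busy level, let $\mathcal G_j$ be the family for $k_j=2(2^r+\lceil e_j\rceil)$. At other levels, let $\mathcal G_j$ contain only the zero map. A *code* of depth $j\le2L$ is a sequence $(g_t,b_t)_{0\le t<j}$ with $g_t\in\mathcal G_t$ and $b_t\in\{0,1\}$. For large $n$, the number of codes of any one depth is at most
$$2^{2L}\prod_j|\mathcal G_j|\le2^{(4r+2)L+O(\log^2L)}\le n^{4r+3}.\tag{5}$$
A *mask* is a sequence of maps $\rho_0,\dots,\rho_{2L-1}:[n]\to\{0,1\}$. Under a mask, the *cell* of a code is
$$\{a:g_t(a)\oplus\rho_t(a)=b_t\text{ for all }t<j\}.$$

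**Good masks.** Put $L_i=\min\{L,m_i\}$. A mask is *good* for an instance if, for every $i$, every cell $Z$ of depth $\ell_i$ satisfies
$$|Z\cap U_i|\le L_i,\qquad|Z\cap W_i(a)|\ge2rL_i\quad\text{for all }a\in U_i.\tag{6}$$
If $\ell_i=0$, this holds because $m_i\le L$ and $c\ge2r$.

Suppose that $\ell_i>0$. Under a uniform mask, the cell of a fixed code contains each element independently with probability $2^{-\ell_i}$. Moreover,
$$L/(2\gamma)<m_i2^{-\ell_i}\le L/\gamma.$$
The first inequality in (6) fails with probability at most $(\mathrm e/\gamma)^L\le n^{-4r-6}$. The mean of $|Z\cap W_i(a)|$ is at least $8(4r+6)L$. By the Chernoff bound, this count falls below half its mean with probability at most $\exp(-(4r+6)L)\le n^{-4r-6}$.

By (5) and a union bound, a uniform mask is good with probability at least $1/2$. There are at most $2^{rn(n+1)}$ instances over all size vectors. So, with probability at least $1-2^{-n}$, a list of $rn(n+1)+n$ independent masks contains a good mask for every instance. Fix such a list.

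**Choosing the links.** Given an instance, take a good mask from the list. We build a binary tree of cells of depth $2L$, starting from $[n]$. Each cell carries *pending* links, with both ends in the cell. At a cell $Z$ of depth $j$, proceed as follows.

1. Take the indices $i$ with $\ell_i=j$ in increasing order. For each $a\in Z\cap U_i$, choose $w_i(a)\in Z\cap W_i(a)$ that is outside $U_i$ and is not an end of a pending link. Make $\{a,w_i(a)\}$ pending.
2. If $j$ is not busy, *release* all pending links. If also $j<2L$, split $Z$ using the zero map and $\rho_j$.
3. If $j$ is busy, divide the connected components of the pending links into two groups whose numbers of links differ by at most $2^r$. Choose $g_j\in\mathcal G_j$ so that $g_j\oplus\rho_j$ is 0 on the first group and 1 on the second. Split $Z$ accordingly, and pass each group to its child.

We check that these steps are possible. When a witness for index $i$ is chosen, all pending links come from indices $i'\le i$, and each index contributes at most $L_{i'}\le L_i$ of them. The number of forbidden elements in $Z$ is at most
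$$2(i-1)L_i+L_i+(L_i-1)<2rL_i.$$
So (6) provides a choice.

Each index attaches at most one previously isolated vertex to each vertex of a component, and therefore at most doubles its size. Hence the components are trees with at most $2^r$ vertices. They can be divided greedily as step 3 requires.

After step 1, a cell of depth $j$ has at most $2^r+e_j$ pending links. This holds at the root. Inductively, a child inherits at most $2^r+e_j/2$ links and adds at most $L$ for each $i$ with $\ell_i=j+1$. Thus the pending links at a busy level have at most $k_j$ ends, and universality supplies $g_j$.

**The order.** List the leaves from left to right, and use increasing order within each leaf. Every cell of the tree is then an interval. Every link is released in a cell containing both its ends, and a release involves at most $2^r$ links because $e_j<1$.

A prefix can separate a link only if it cuts the cell in which that link was released. The cells that it cuts lie on one root–leaf path. Links are created at no more than $r$ cells of this path, so at most $r$ releases on it are nonempty. The prefix therefore separates at most $r2^r$ links.

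A nonempty prefix is the union of the left siblings along a root–leaf path and an initial segment of the leaf. It is determined by the size vector, the mask, the code of the leaf, and its last element. Let $\mathcal F_n$ consist of the empty set and all sets with such a description. By (5), this family has polynomial size and can be listed in polynomial time. ∎

## B Proof of Theorem 3, Part 3

We show that wildness is NEXPTIME-complete.

**Recognizing frames.** Let $K$ be a structure with a designated element for each conjunct beginning with $\exists x$, and suppose that every other element has royal type. Let $S$ be a nonempty set of profiles over $K$ with non-royal unary types. Then $(K,S)$ is a frame with these designated witnesses exactly when the following hold.

1. The universal conjunct holds in every extension of $K$ by one element with profile in $S$, and $\mathcal B(s,t)\ne\emptyset$ for all $s,t\in S$.
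2. When $y$ ranges over $K$ and one element of each profile, every element of $K$ satisfies each $\exists y\,\psi_k$, and each designated element satisfies its formula $\mathsf Q_jy\,\chi_j$.
3. $W_{s,k}\ne\emptyset$ whenever $k$ is open for $s$.

Necessity is immediate. For sufficiency, we use the three-layer construction of [13]. Add three layers to $K$, each with $m+1$ elements of every profile. Each new element chooses distinct witnesses for its open indices in the cyclically next layer, using condition 3. No pair is assigned twice. Give the remaining pairs allowed types. The result is a model with the required frame.

**Membership.** The structure $K$ and each individual profile have size at most exponential in $|\Gamma|$. The allowed types and witness sets depend on a profile only through its unary type and its set of open indices. Profiles that agree in both respects are therefore interchangeable in (T1)–(T4).

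Keep one profile of $S$ for each such combination, and one for each witness needed in condition 2. This leaves exponentially many profiles, preserves conditions 1–3, and does not change the truth of (T1)–(T4). A nondeterministic machine can guess this smaller frame. It computes the demands and blocks by enumerating types and subsets of $\mathsf{At}$, and verifies a violation in exponential time.

**Hardness.** Satisfiability of equality-free SNF sentences is NEXPTIME-hard, and every satisfiable one has a finite model [12, 13]. Given such a sentence $\Theta$, form $\Theta\wedge\Gamma_P$ with a fresh predicate $P$.

If $\Theta$ is unsatisfiable, the conjunction has no frames and is tame. Otherwise, cloning gives models of $\Theta$ of every sufficiently large size. Conditioning a DNNF for the conjunction on such a model gives a DNNF for the grounding of $\Gamma_P$. This has exponential size by Example 4 and Theorem 6. By Theorem 9, the conjunction is wild. ∎
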